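# Kernel Evaluation and Quantum Feature Embedding

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a kernel that is easy to evaluate is also easy to realize by a feature map. Gil-Fuster, Eisert, and Dunjko posed this problem for quantum feature states. We show that the answer is no unless $\mathsf{NP}\subseteq\mathsf{BQP/poly}$. The result covers mixed states, every error below $1/2$, and embeddings that only preserve a margin. It rests on a bound for the total H-score of a kernel over orthogonal feature subspaces. For shift-invariant kernels we also prove a converse: all efficient quantum kernels of this type can be embedded efficiently if and only if $\mathsf{QCMA}\subseteq\mathsf{BQP/poly}$. Finally, we give lower bounds on the size of embedding circuits for fixed kernels.

## I. Introduction

A kernel can be used in learning either through its values or through explicit features whose inner products reproduce those values. Explicit features make large-scale training practical [1]. They are also the usual basis of quantum kernel methods, which encode each input in a quantum state and estimate overlaps [2], [3]. Gil-Fuster, Eisert, and Dunjko [4] asked whether this restriction loses anything. They showed that every kernel can be approximated by such an *embedding quantum kernel* when resources are unlimited. They also gave efficient embeddings of shift-invariant kernels and certain compositions, provided that the Fourier spectrum can be sampled. They left open whether efficient quantum evaluation always yields an efficient embedding, in particular for kernels that are hard to evaluate classically. A recent survey [5] reports the same partial answers.

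Two earlier results point to a negative answer. Balcan, Blum, and Vempala [6] proved that a classical algorithm with only black-box access to a kernel, and no data, cannot produce features that preserve margins. Fortnow and Grochow [7] used Simon's algorithm [8] to show that $\mathsf{UP}\subseteq\mathsf{BQP}$ if every efficient equivalence relation has an efficient complete invariant. The first result does not apply to algorithms that read the kernel's program. The second needs exact classical features, and its interference argument breaks down when an embedding discards qubits that remember the input.

In this paper, we settle the problem using the correspondence between kernels and feature subspaces due to Xu and Zheng [9]. They express the H-score of a subspace through kernel values on pairs of samples. Their expression can be estimated for any embedding quantum kernel, however its states are prepared. We first construct exponentially many orthogonal subspaces and show that a bounded kernel is informative about only a few of them. We then prove that finding an informative embedding is as hard as deciding whether a witness exists. For shift-invariant kernels, we show that this is the only obstacle. Lastly, we turn from finding embedding circuits to their existence.

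## II. Preliminaries and Notations

### A. Feature Subspace and H-score

Let $X$ be a random variable on a finite set $\mathcal X$, and give features the inner product $\mathbb E[f(X)g(X)]$. A subspace $\mathcal G$ with orthonormal basis $\{f_i\}$ has the *projection kernel* $k_{\mathcal G}(x,x')=\sum_i f_i(x)f_i(x')$, whose integral operator projects onto $\mathcal G$ [9].

Given a label $Y$, let $X'$ be a copy of $X$ that is conditionally independent of $X$ given $Y$. For any $\kappa\colon\mathcal X\times\mathcal X\to\mathbb R$, define

$$\mathscr H(\kappa)\triangleq\tfrac12\Big(\mathbb E_{P_{XX'}}[\kappa(X,X')]-\mathbb E_{P_XP_{X'}}[\kappa(X,X')]\Big).\tag{1}$$

By [9, Proposition 2], $\mathscr H(k_{\mathcal G})$ is the H-score of $\mathcal G$. We keep the name for general $\kappa$. The H-score is linear in $\kappa$ and vanishes on constants. If $\kappa(x,x')=\langle\nu(x),\nu(x')\rangle$, conditional independence gives

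$$\mathscr H(\kappa)=\tfrac12\,\mathbb E\big\|\mathbb E[\nu(X)\mid Y]-\mathbb E[\nu(X)]\big\|^2\ge0.\tag{2}$$

### B. Embedding Quantum Kernel

An *embedding circuit* reads $x$ as a classical control, applies a unitary $U_x$ to $|0\rangle$ on two registers $A$ and $B$, and discards $B$. It leaves a state $\rho(x)$ on $A$. Preparations that use coins or measurements can be put in this form. We use the gates $H,T,T^\dagger$, and CNOT.

**Definition 1 (Embedding).** The embedding quantum kernel of $\rho$ is $\kappa_\rho(x,x')\triangleq\operatorname{Tr}[\rho(x)\rho(x')]$. A triple $(\rho,a,b)$ with $a\ge0$ is an *$\epsilon$-embedding* of $k$ if

$$|k(x,x')-a\,\kappa_\rho(x,x')-b|\le\epsilon\quad\text{for all }x,x'.$$

The kernel $\kappa_\rho$ is positive semidefinite and satisfies $\kappa_\rho(x,x)\le1$. The swap test gives a $\pm1$ outcome with mean $\kappa_\rho(x,x')$ [10]. Estimating $k$ this way takes of order $a^2/\epsilon^2$ tests, so the scale $a$ counts toward the cost.

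Consider a family of kernels $k_\sigma$, each specified by a string $\sigma$ and taking inputs of at most $|\sigma|$ bits. The family is *quantum-efficient* if a quantum algorithm, given $(\sigma,x,x',\eta)$, estimates $k_\sigma(x,x')$ within $\eta$ with probability at least $2/3$, in time $\operatorname{poly}(|\sigma|,1/\eta)$. It is *classically efficient* if a classical algorithm does so.

**Definition 2 (Compiler).** A *compiler* for the family is a quantum algorithm that, given $(\sigma,\epsilon)$, outputs an $\epsilon$-embedding of $k_\sigma$ with probability at least $2/3$. Its running time and the scale $a$ are at most $\operatorname{poly}(|\sigma|,1/\epsilon)$. It may use classical advice of that length, depending only on $|\sigma|$ and $\lceil1/\epsilon\rceil$.

We take the problem of [4] to be whether every quantum-efficient family has a compiler. Allowing advice strengthens a negative answer.

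We call $k$ *shift-invariant* if $\mathcal X=\{0,\dots,2^r-1\}^d$ and $k(x,x')=h(x-x')$, where

$$h(z)=\mathbb E_{\omega\sim\mu}[\cos\langle\omega,z\rangle]\tag{3}$$

for a probability measure $\mu$ on $\mathbb R^d$. The specification includes $r$ and $d$. By Bochner's theorem, (3) covers all continuous normalized shift-invariant kernels on $\mathbb R^d$, evaluated on a finite grid.

### C. Verifiers and Unique Witnesses

A *verifier* $V$ is a deterministic or quantum circuit that accepts a classical string $u$ with probability $p_V(u)$. The *unique-witness problem* asks us to distinguish two cases:

- **Yes:** one string has $p_V(u)\ge2/3$, and all others have $p_V(u)\le1/3$.
- **No:** all strings have $p_V(u)\le1/3$.

The class $\mathsf{QCMA}$ is the analogue of $\mathsf{NP}$ with classical witnesses and quantum verifiers. The class $\mathsf{BQP/poly}$ is quantum polynomial time with polynomial classical advice. We treat both as classes of promise problems.

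**Fact 1.** Under randomized polynomial-time reductions, the unique-witness problem is $\mathsf{NP}$-hard for deterministic verifiers [11] and $\mathsf{QCMA}$-hard for quantum verifiers [12].

## III. Line Kernel and Informative Embeddings

In this section, we build kernels that hide a feature subspace, and relate the H-score of an embedding to its use in classification.

### A. Orthogonal Feature Subspaces

Let $\mathbb F$ be the field with $q=2^n$ elements, identified additively with $\{0,1\}^n$. Let $X$ be uniform on $\mathcal X=\mathbb F^2$. Each slope $u\in\mathbb F$ defines a label and a kernel,

$$Y_u(x)\triangleq x_2-ux_1,\qquad e_u(x,x')\triangleq\mathbb 1\{Y_u(x)=Y_u(x')\}.$$

The label names the line of slope $u$ through $x$. Let $\mathcal G_u$ be the subspace of zero-mean functions of $Y_u$. Its projection kernel is $qe_u-1$, the maximal correlation kernel of $(X,Y_u)$ in the sense of [9].

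Write $\mathscr H_u$ for the H-score (1) with label $Y_u$. One kernel cannot score well on many slopes, as shown in Appendix A.

**Proposition 1.** The subspaces $\mathcal G_u$ are mutually orthogonal. Every positive semidefinite $\kappa$ with $\kappa(x,x)\le1$ satisfies

$$\sum_{u\in\mathbb F}\mathscr H_u(\kappa)\le\frac12.$$

### B. Line Kernel

Two points determine a slope. A kernel can therefore test for a hidden slope without knowing it.

**Definition 3 (Line Kernel).** A verifier $V$ with $n$ input bits is *admissible* if $\sum_up_V(u)\le1$. Its *line kernel* is

$$k_V(x,x')\triangleq\begin{cases}1,&x=x',\\[2pt] p_V\!\left(\dfrac{x_2-x_2'}{x_1-x_1'}\right),&x_1\ne x_1',\\[2pt] 0,&\text{otherwise.}\end{cases}$$

With $V$ as the specification, line kernels are quantum-efficient. For deterministic $V$ they are $\{0,1\}$-valued and classically efficient. If such a $V$ accepts $w$, then $k_V=e_w$. Appendix B establishes the following.

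**Property 1.** For admissible $V$, the function $k_V$ is a shift-invariant kernel on $\{0,1\}^{2n}$. Every $\epsilon$-embedding $(\rho,a,b)$ of $k_V$ satisfies

$$a\,\mathscr H_w(\kappa_\rho)\ge\frac{p_V(w)-2\epsilon}{4}\quad\text{for all }w\in\mathbb F.\tag{4}$$

**Remark 1.** Discrete inputs are not essential. Appendix B also extends $k_V$ to a smooth shift-invariant kernel on $\mathbb R^{2n}$ that remains efficient to evaluate and has its frequencies in $\{0,\pm\pi\}^{2n}$. An embedding of the extension restricts to an embedding of $k_V$.

### C. SVM on Embedded Features

Fix a slope $w$, and draw $c_1,c_{-1}\in\mathbb F$ independently and uniformly. In the resulting *two-line task*, the label $Y$ is uniform on $\{\pm1\}$, and $X$ is uniform on the line $\{x:Y_w(x)=c_Y\}$.

When $c_1\ne c_{-1}$, the kernel $e_w$ maps the two classes to two orthonormal vectors. It has margin $1/\sqrt2$, and one example from each class suffices for perfect prediction. For other kernels, the H-score limits what a support vector machine (SVM) can achieve. Appendix C contains the proof.

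**Proposition 2.** Let $\kappa(x,x')=\langle\nu(x),\nu(x')\rangle$. The features $\nu$ separate at most a fraction $\mathscr H_w(\kappa)/\gamma^2$ of the two-line tasks with margin $\gamma$. For $\lambda>0$, the SVM loss

$$\min_{\theta,\theta_0}\ \mathbb E\big[(1-Y(\langle\theta,\nu(X)\rangle+\theta_0))^+\big]+\frac\lambda2\|\theta\|^2$$

is at least $1-\mathscr H_w(\kappa)/(2\lambda)$ on average over the tasks.

## IV. Compiler Analysis

### A. Hardness of Finding an Embedding

An algorithm that embeds line kernels can also be run on a verifier with many witnesses. Its output is still a bounded kernel, so by Proposition 1 it must neglect almost all of them. Whether it neglects a known witness therefore reveals something about the existence of others.

Hiding which of two witnesses is known goes back to Feige and Shamir [13]. Our conversion to worst-case hardness is in the spirit of Ko's argument for selective sets [14] and Drucker's minimax argument for instance compression [15].

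**Theorem 1.** Let $\delta\le1$ be an inverse polynomial in the description length of $V$. Suppose a polynomial-time quantum algorithm with polynomial advice maps verifiers $V$ to embedding circuits $\rho$, and

$$\Pr[\mathscr H_w(\kappa_\rho)\ge\delta]\ge\delta\tag{5}$$

whenever $V$ is admissible and deterministic and $p_V(w)\ge1/3$. Then $\mathsf{NP}\subseteq\mathsf{BQP/poly}$. If the same holds for admissible quantum verifiers, then $\mathsf{QCMA}\subseteq\mathsf{BQP/poly}$.

*Proof.* We enforce the time bound on all inputs and replace malformed outputs by a constant embedding. By Fact 1, it suffices to solve the unique-witness problem with advice.

Fix a large description length $s$ and a number $m\le s$ of input bits. We may assume that both yes- and no-instances exist. Quantum instances are run with majority voting, so that their error on each input is at most $4^{-s}$.

*The test.* Given an array $\Phi=(\varphi_{j,c})_{1\le j\le s,\,c\in\{0,1\}}$ of instances, define a verifier $V_\Phi$ on $n=s(m+1)$ bits. It accepts $(c_1,u_1,\dots,c_s,u_s)$ if $\varphi_{j,c_j}$ accepts $u_j$ for every $j$. In the quantum case it also requires a fair coin to show heads. We pad all $V_\Phi$ to one length, so that they share the same advice and the same $\delta\ge1/\operatorname{poly}(s)$.

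On input $(\Phi,w)$, the test runs the algorithm on $V_\Phi$ alone to obtain $\rho$. It then estimates $\mathscr H_w(\kappa_\rho)$ within $\delta/4$, with failure probability at most $\delta/8$. It accepts if the estimate is at least $3\delta/4$. The test runs in polynomial time: given $w$, we can sample both distributions in (1) and apply swap tests.

*The hybrids.* Let $D_1$ and $D_0$ be any distributions on yes- and no-instances, respectively. For $0\le i\le s$, generate $(\Phi,w)$ as follows.

1. Draw $c\in\{0,1\}^s$ uniformly.
2. For each $j$, draw $\varphi_{j,c_j}$ from $D_1$, and let $u_j$ be its witness.
3. Draw $\varphi_{j,1-c_j}$ from $D_1$ if $j\le i$, and from $D_0$ if $j>i$.
4. Set $w=(c_1,u_1,\dots,c_s,u_s)$.

All draws are independent. Let $\pi_i$ be the probability that the test accepts.

For $i=0$, a deterministic $V_\Phi$ accepts only $w$. A quantum $V_\Phi$ satisfies

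$$\sum_up_{V_\Phi}(u)\le\tfrac12(1+2^{1-s})^s\le1,\qquad p_{V_\Phi}(w)\ge\tfrac12(1-s4^{-s})\ge\tfrac13.$$

In both cases (5) applies, and $\pi_0\ge\delta(1-\delta/8)\ge7\delta/8$.

For $i=s$, the array $\Phi$ is independent of $c$. Given $\Phi$ and $\rho$, the slope $w$ is thus uniform on $2^s$ distinct values. By Proposition 1, at most $1/\delta$ slopes have H-score at least $\delta/2$. Hence, for large $s$,

$$\pi_s\le\frac{2^{-s}}{\delta}+\frac\delta8\le\frac{3\delta}8.$$

Some $i$ therefore has $\pi_{i-1}-\pi_i\ge g$, where $g\triangleq\delta/(2s)$.

These two hybrids differ only in the entry $\varphi_{i,1-c_i}$, on which $w$ does not depend. A *context* $C$ consists of a slope $w$ and an array with one vacant entry. Let $t_C(\varphi)$ be the acceptance probability of the test when $\varphi$ fills that entry. By averaging, some context satisfies

$$\mathbb E_{\varphi\sim D_0}[t_C(\varphi)]-\mathbb E_{\varphi\sim D_1}[t_C(\varphi)]\ge g.\tag{6}$$

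*The advice.* Consider the finite zero-sum game in which one player picks $C$, the other picks a no-instance $\varphi_0$ and a yes-instance $\varphi_1$, and the payoff is $t_C(\varphi_0)-t_C(\varphi_1)$. The expected payoff depends only on the marginals of the second player's strategy. By (6) and the minimax theorem, one distribution on contexts has expected payoff at least $g$ against every pair.

There are at most $2^s$ instances. By Hoeffding's inequality, some list of $O(s/g^2)$ contexts has an average $\bar t(\varphi)$ within $g/4$ of $\mathbb E_C[t_C(\varphi)]$ for all of them. Thus $\bar t(\varphi_0)-\bar t(\varphi_1)\ge g/2$ for every pair.

Take as advice this list, a threshold in the middle of the gap, and the advice of the original algorithm. Estimating $\bar t(\varphi)$ within $g/8$ then decides $\varphi$ in polynomial time. ∎

Theorem 1 answers the problem of [4]. The deductions are in Appendix D.

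**Corollary 1.** Suppose $\mathsf{NP}\not\subseteq\mathsf{BQP/poly}$, and fix $\epsilon<1/2$.

1. The line kernels of deterministic verifiers have no compiler, even at the single accuracy $\epsilon$.
2. No polynomial-time algorithm maps every deterministic verifier with a unique witness $w$ to an embedding that separates a fraction $\delta$ of the two-line tasks of slope $w$ with margin $\delta$. This holds for every inverse polynomial $\delta$, even at success probability $\delta$.
3. Suppose some sequence of kernels is quantum-efficient, while every polynomial-time classical estimator fails on infinitely many of its members. Then there is such a sequence for which no uniform polynomial-time quantum algorithm produces $\epsilon$-embeddings of polynomial scale from the specifications.

The threshold $1/2$ in part 1 is sharp, since the constant $1/2$ approximates every $\{0,1\}$-valued kernel with that error. Part 3 treats classically hard kernels. Its hypothesis says only that this version of the problem is not vacuous.

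### B. Shift-Invariant Kernels

Line kernels are shift-invariant, so the spectral sampling condition in [4] cannot simply be removed. The next theorem identifies exactly when embeddings can be found without it. We prove it in Appendix E.

**Theorem 2.**

1. Every quantum-efficient family of shift-invariant kernels has a compiler if and only if $\mathsf{QCMA}\subseteq\mathsf{BQP/poly}$.
2. Every classically efficient family of shift-invariant kernels has a compiler if and only if $\mathsf{NP}\subseteq\mathsf{BQP/poly}$.

In particular, the complexity assumption in part 1 of Corollary 1 is necessary as well as sufficient.

### C. Relationship to Classical Feature Maps

The proof of Theorem 1 uses only two properties of the output: it is always a kernel with diagonal at most one, and its values can be estimated efficiently. It therefore applies to a classical algorithm that outputs a classical feature map into the unit ball. The conclusion is then $\mathsf{NP}\subseteq\mathsf{P/poly}$. This extends the black-box impossibility in [6] to algorithms that read the kernel's program.

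Our lower bounds concern embeddings chosen without the data of the task. With unlabeled examples, margin-preserving features can be built from kernel values [6].

## V. Fixed Kernels

Each line kernel has a small embedding, and Theorem 1 shows that it is hard to find. We now combine all instances of a problem in one kernel, so that no other specification or preprocessing can help.

Let $R(y,u)$ be a predicate on pairs of $n$-bit strings, with at most one witness $u$ for each $y$. Define

$$k_R\big((y,x),(y',x')\big)\triangleq\mathbb 1\{y=y'\}\cdot k_{R(y,\cdot)}(x,x').$$

This is a $\{0,1\}$-valued kernel that needs at most one evaluation of $R$. For an embedding circuit $\rho$, write $\kappa_y(x,x')\triangleq\kappa_\rho((y,x),(y,x'))$.

The following theorem extends the argument of [7] to approximate quantum features. The H-score becomes the success probability of Fourier sampling, as Appendix F shows.

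**Theorem 3.** Let $\rho$ have description length $S$, and let $D=\min\{\dim A,\dim B\}$. There is a quantum circuit of size $\operatorname{poly}(S,n)$ that, on each $y$ with a witness $w$, outputs $w$ with probability at least $2\mathscr H_w(\kappa_y)/D$.

Consequently, if $\mathsf{UP}\not\subseteq\mathsf{BQP/poly}$, there is a polynomial-time predicate $R$ such that, for every fixed $\epsilon<1/2$, the kernel $k_R$ has no $\epsilon$-embeddings with $S$, $a$, and $D$ polynomial in $n$.

Here $\mathsf{UP}$ is the class of $\mathsf{NP}$ problems with at most one witness per instance. The theorem covers pure-state feature maps, as in [2], [3], for which $D=1$. It also covers mixed states on logarithmically many qubits, however they are prepared.

When $R$ is a random oracle, neither an assumption nor a bound on $D$ is needed. Appendix G gives the proof.

**Theorem 4.** Let $w\colon\{0,1\}^n\to\mathbb F$ be uniformly random, and let $R(y,u)=\mathbb 1\{u=w(y)\}$. Let $n$ be large and $S=\lfloor2^{n/7}\rfloor$. With probability at least $1-2^{-n}$, every $\epsilon$-embedding of $k_R$ has description length greater than $S$ or scale $a\ge(1-2\epsilon)S/4$. The embedding circuit may depend on $R$ and query it in superposition.

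## VI. Conclusion

We have shown that efficient evaluation of a kernel does not yield an efficient quantum embedding unless $\mathsf{NP}\subseteq\mathsf{BQP/poly}$, and we have found the exact condition for shift-invariant kernels. The reason is that a bounded kernel must divide its H-score among orthogonal feature subspaces. The hardness of finding embeddings holds for all mixed states. For the stronger claim that no small circuit exists, we treat the case where both the kept and discarded registers are large only relative to an oracle.

## Appendix

### A. Proof of Proposition 1

For $u\ne v$, the map $x\mapsto(Y_u(x),Y_v(x))$ is a bijection of $\mathbb F^2$. Hence $Y_u$ and $Y_v$ are independent, and $\mathcal G_u\perp\mathcal G_v$.

Write $\kappa(x,x')=\langle\nu(x),\nu(x')\rangle$, and let $\Pi_u$ project each coordinate of $\nu$ onto $\mathcal G_u$. Then $\Pi_u\nu=\mathbb E[\nu\mid Y_u]-\mathbb E[\nu]$, so (2) gives

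$$2\mathscr H_u(\kappa)=\mathbb E\|\Pi_u\nu(X)\|^2.\tag{7}$$

By Bessel's inequality, these terms sum to at most $\mathbb E\|\nu(X)\|^2\le1$. ∎

### B. Proof of Property 1

Checking the three cases of Definition 3 gives

$$k_V(x,x')=\sum_up_V(u)\,e_u(x,x')+\Big(1-\sum_up_V(u)\Big)\mathbb 1\{x=x'\}.\tag{8}$$

This is a convex combination. Each kernel in it is the indicator that $x\oplus x'$ lies in an additive subgroup, and so is the average of the characters that are trivial on that subgroup. Hence there is a random $\xi\in\{0,1\}^{2n}$ with

$$k_V(x,x')=\mathbb E_\xi\big[(-1)^{\langle\xi,x\oplus x'\rangle}\big]=\mathbb E_\xi\big[\cos(\pi\langle\xi,x-x'\rangle)\big],$$

which has the form (3).

For any $\kappa$, let $\alpha$ be its average over pairs with equal $Y_w$, and $\alpha'$ its average over the other pairs. Then

$$\mathscr H_w(\kappa)=\tfrac12(1-1/q)(\alpha-\alpha').$$

Thus $\mathscr H_w(e_w)=(1-1/q)/2$, and an entrywise error $\epsilon$ changes $\mathscr H_w$ by at most $(1-1/q)\epsilon$. The other terms of (8) have nonnegative H-scores, so

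$$a\,\mathscr H_w(\kappa_\rho)\ge(1-1/q)\big(p_V(w)/2-\epsilon\big).$$

Since $q\ge2$ and the left side is nonnegative, (4) follows.

For Remark 1, give the coordinates of $\pi\xi$ independent random signs. The resulting kernel on $\mathbb R^{2n}$ has

$$h(z)=\mathbb E_\xi\prod_{j:\xi_j=1}\cos(\pi z_j)=\mathbb E_\zeta[k_V(\zeta,0)],$$

where the bits $\zeta_j$ are independent with $\Pr[\zeta_j=1]=\sin^2(\pi z_j/2)$. It agrees with $k_V$ on binary inputs and can be estimated by sampling $\zeta$. ∎

### C. Proof of Proposition 2

Let $\bar\nu(c)$ be the mean of $\nu$ on the line $\{Y_w=c\}$. For a given task, put

$$v\triangleq\mathbb E[Y\nu(X)]=\tfrac12\big(\bar\nu(c_1)-\bar\nu(c_{-1})\big).$$

By (2), the average of $\|v\|^2$ over tasks is $\mathscr H_w(\kappa)$. Since $\mathbb E[Y]=0$, separation with margin $\gamma$ implies $\|v\|\ge\gamma$. Markov's inequality gives the first claim.

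As in [9, Theorem 1], the SVM objective is at least

$$1-\langle\theta,v\rangle+\frac\lambda2\|\theta\|^2\ge1-\frac{\|v\|^2}{2\lambda}.$$

Averaging over tasks gives the second claim. ∎

### D. Proof of Corollary 1

For part 1, inequality (4) with $p_V(w)=1$ gives $\mathscr H_w(\kappa_\rho)\ge(1-2\epsilon)/(4a)$. For part 2, Proposition 2 gives $\mathscr H_w(\kappa_\rho)\ge\delta^3$. Both bounds are inverse polynomial, so Theorem 1 applies.

For part 3, let $(k_s')$ be the given sequence, with specifications of length $\operatorname{poly}(s)$. We use the kernels $k_{V_s}\oplus k_s'$, defined on the disjoint union of the two domains and equal to zero across them. Here $V_s$ is an admissible deterministic verifier of description length $s$. Every such sequence is quantum-efficient.

Each uniform polynomial-time embedding algorithm fails on some choice of $V_s$ for infinitely many $s$. Otherwise, we could supply the specification of $k'_s$ as advice, restrict the output to the first summand, and hardwire the finitely many exceptions. This would contradict part 1.

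Each polynomial-time classical estimator also fails for infinitely many $s$ when $V_s$ always rejects, by the hypothesis on $(k_s')$.

List the algorithms of both kinds, each infinitely often. Assign to each entry a new size $s$ and a verifier $V_s$ on which it fails. At the remaining sizes, let $V_s$ always reject. ∎

### E. Proof of Theorem 2

Necessity follows from Theorem 1 and Property 1 with $\epsilon=1/12$.

For sufficiency, we fit Fourier features [1] by multiplicative weights. The use of counterexamples together with witness sampling follows the approach to exact learning in [16]. We need one sampling result.

**Fact 2 ([17]).** With an $\mathsf{NP}$ oracle, a randomized polynomial-time algorithm can sample a uniform satisfying assignment of a satisfiable circuit, with exponentially small failure probability.

Let $\mathcal Z=\mathcal X-\mathcal X$. Reduce the frequencies in (3) modulo $2\pi$, and round them to a grid $\Omega$ of spacing at most $\epsilon/(8d2^r)$. This gives an unknown distribution $\mu^*$ on $\Omega$ with

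$$\big|h(z)-\mathbb E_{\mu^*}[\cos\langle\omega,z\rangle]\big|\le\epsilon/8\quad\text{for all }z\in\mathcal Z.$$

Both $\ln|\Omega|$ and $\ln|\mathcal Z|$ are polynomially bounded.

*The algorithm.* Start from the uniform distribution $\mu_1$ on $\Omega$. Round $t$ has three steps.

1. Draw $\omega_1,\dots,\omega_m$ from $\mu_t$, and set $h_t(z)=\frac1m\sum_i\cos\langle\omega_i,z\rangle$.
2. Either establish that $|h-h_t|\le3\epsilon/4$ on $\mathcal Z$ and stop, or find $z\in\mathcal Z$ and $\tau\in\{\pm1\}$ with $\tau(h(z)-h_t(z))\ge\epsilon/2$.
3. Put $f_t(\omega)=\tau\cos\langle\omega,z\rangle$, and set $\mu_{t+1}\propto\mu_t\exp(\epsilon f_t/4)$.

Take $m$ to be a sufficiently large power of two of polynomial size. By Hoeffding's inequality, except with exponentially small probability, $h_t$ is within $\epsilon/8$ of its mean on all of $\mathcal Z$. A round that does not stop then has $\mathbb E_{\mu^*}[f_t]-\mathbb E_{\mu_t}[f_t]\ge\epsilon/4$. Hoeffding's lemma gives

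$$\begin{aligned}\mathrm{KL}(\mu^*\|\mu_t)-\mathrm{KL}(\mu^*\|\mu_{t+1})&=\frac\epsilon4\mathbb E_{\mu^*}[f_t]-\ln\mathbb E_{\mu_t}\big[e^{\epsilon f_t/4}\big]\\&\ge\frac{\epsilon^2}{16}-\frac{\epsilon^2}{32}=\frac{\epsilon^2}{32}.\end{aligned}$$

Since $\mathrm{KL}(\mu^*\|\mu_1)\le\ln|\Omega|$, there are at most $32\epsilon^{-2}\ln|\Omega|$ updates.

*Implementing step 1.* The unnormalized weights of $\mu_t$ are efficiently computable. Scale and round them to integers $W(\omega)$ of polynomial length, with exponentially small relative error. Apply Fact 2 to the pairs $(\omega,j)$ with $1\le j\le W(\omega)$. Under either assumption of the theorem, the $\mathsf{NP}$ oracle can be simulated in $\mathsf{BQP/poly}$.

*Implementing step 2.* Encode $(z,\tau)$ in $\ell$ bits, call $\tau(h(z)-h_t(z))$ its value, and let $\beta=\epsilon/(4\ell+4)$. Given a prefix and a level $v$, consider the promise problem of deciding whether some completion has value at least $v$, or all have value at most $v-\beta$.

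This problem is in $\mathsf{QCMA}$. For a classically efficient family it reduces to $\mathsf{NP}$: amplify the estimator and fix its coins at random, so that with high probability it is accurate for every $z$. The respective assumption thus solves it.

First query the empty prefix at level $3\epsilon/4$. A negative answer justifies stopping. A positive answer guarantees a value at least $3\epsilon/4-\beta$.

Next extend the prefix one bit at a time, querying the extension by $0$ at the level guaranteed so far. On a positive answer, append $0$ and lower the guarantee by $\beta$. On a negative answer, append $1$ and keep the guarantee. These conclusions hold however the solver answers outside the promise. The final string has value at least $\epsilon/2$. We amplify all subroutines so that the total failure probability is below $1/3$.

*The embedding.* With the frequencies from the last round, define

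$$|\phi_i(x)\rangle=\cos\frac{\langle\omega_i,x\rangle}2\,|0\rangle+\sin\frac{\langle\omega_i,x\rangle}2\,|1\rangle,$$

$$\rho(x)=\frac1m\sum_{i=1}^m|i\rangle\langle i|\otimes|\phi_i(x)\rangle\langle\phi_i(x)|.$$

Then $2m\,\kappa_\rho(x,x')-1=h_t(x-x')$. A polynomial-size circuit prepares $\rho(x)$ within trace distance $\epsilon/(16m)$, which adds error at most $\epsilon/4$. We obtain an $\epsilon$-embedding with $a=2m$ and $b=-1$. ∎

### F. Proof of Theorem 3

Fix $y$ with witness $w$, and omit $y$ from the states. We first build a circuit, controlled by $x$, with a success flag. Its unnormalized output $v_x$ on success will satisfy

$$\langle v_x,v_{x'}\rangle=\kappa_y(x,x')/D.\tag{9}$$

If $\dim B=D$, apply $U_x$ and its gatewise complex conjugate to two copies of $|0\rangle$. Declare success if the two copies of $B$ are in the state $D^{-1/2}\sum_j|j\rangle|j\rangle$. Then $v_x=D^{-1/2}\sum_{i,j}\rho(x)_{ij}|i\rangle|j\rangle$, which gives (9).

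If $\dim A=D$, prepare a uniform superposition over the $D^2$ Pauli operators $P$ on $A$. Apply $U_x^\dagger(P\otimes I)U_x$ to $|0\rangle$, and declare success if $A$ and $B$ return to $|0\rangle$. Then $v_x=D^{-1}\sum_P\operatorname{Tr}[\rho(x)P]\,|P\rangle$. The operators $P/\sqrt D$ form an orthonormal basis, which again gives (9).

Run this circuit on the uniform superposition over $x$. Apply Hadamard gates to the $x$ register and measure it. We obtain success together with a character $\chi$ with probability $\|\mathbb E[\chi(X)v_X]\|^2$.

Write the characters as $\chi_{\alpha,\beta}(x)=(-1)^{\operatorname{tr}(\alpha x_1+\beta x_2)}$, where $\operatorname{tr}$ is the field trace. The pair $(\alpha,\beta)$ is found from the measured bits by linear algebra. The characters $\chi_{\beta w,\beta}$ with $\beta\ne0$ form an orthonormal basis of $\mathcal G_w$. By (7) and (9), their total probability is

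$$\mathbb E\|(\Pi_wv)(X)\|^2=2\mathscr H_w(\kappa_y)/D.$$

Each of them reveals $w=\alpha/\beta$, which proves the first claim.

For an $\epsilon$-embedding, (4) makes this probability at least $(1-2\epsilon)/(2aD)$. If $S$, $a$, and $D$ are polynomial, we can repeat the procedure and check each output with $R$. This decides in $\mathsf{BQP/poly}$ whether $y$ has a witness. Every language in $\mathsf{UP}$ has such a predicate $R$ after padding, so any language in $\mathsf{UP}\setminus\mathsf{BQP/poly}$ gives the second claim. ∎

### G. Proof of Theorem 4

We adapt the random-subset argument used for inversion with advice in [18]. The *query weight* of a set $Z$ of oracle inputs is the squared amplitude on $Z$, summed over all queries.

**Fact 3 ([19]).** Suppose a circuit makes at most $S$ queries and has query weight $M$ on $Z$. Changing the oracle only on $Z$ moves its final state by at most $2\sqrt{SM}$ in Euclidean norm.

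Fix a circuit of description length at most $S$. For an oracle $O$, let $\kappa_y^O$ be its kernel. Let $M_y^O(Z)$ be the query weight of $Z$ on input $(y,x)$, averaged over uniform $x$.

An overlap $\operatorname{Tr}[\rho\rho']$ changes by at most the sum of the Euclidean changes in the two purifications. Both distributions in (1) have uniform marginals. Hence, if $O$ and $O'$ differ only on $Z$, Fact 3 and Jensen's inequality give

$$\big|\mathscr H_u(\kappa_y^O)-\mathscr H_u(\kappa_y^{O'})\big|\le4\sqrt{S\,M_y^O(Z)}.\tag{10}$$

Put $\eta=1/(256S^3)$. The right side is at most $1/(4S)$ when $M_y^O(Z)\le\eta$.

Call the function $w$ *good* for the circuit if $\mathscr H_{w(y)}(\kappa^R_y)\ge1/S$ for every $y$. Draw a uniform subset $I\subseteq\{0,1\}^n$ of size $S$, independently of $w$. Call $I$ *quiet* if

$$M^R_y\big((I\setminus\{y\})\times\mathbb F\big)\le\eta\quad\text{for every }y\in I.$$

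For fixed $w$, the sum of these $S$ weights has expectation at most $S^2(S-1)/(q-1)\le S^3/q$. By Markov's inequality, $I$ fails to be quiet with probability at most $256S^6/q$, which is at most $1/2$ for large $n$.

Let $R_I$ be $R$ with all entries in $I\times\mathbb F$ set to zero. For $y\in I$, define

$$L_y=\Big\{u:\ M_y^{R_I}(\{(y,u)\})>\eta\ \text{ or }\ \mathscr H_u(\kappa_y^{R_I})\ge\tfrac1{2S}\Big\}.$$

The total query weight is at most $S$, so Proposition 1 gives $|L_y|\le S/\eta+S\le257S^4$.

Suppose $w$ is good and $I$ is quiet, and let $y\in I$. By (10), the H-score at $w(y)$ under the oracle $R_{I\setminus\{y\}}$ is at least $3/(4S)$. This oracle differs from $R_I$ only at $(y,w(y))$. Either that point has query weight above $\eta$ under $R_I$, or (10) leaves an H-score of at least $1/(2S)$ under $R_I$. In both cases $w(y)\in L_y$.

The lists depend only on $I$ and on the values of $w$ outside $I$. The values inside $I$ are independent and uniform, so

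$$\tfrac12\Pr[w\text{ is good}]\le(257S^4/q)^S.$$

There are fewer than $2^{S+1}$ circuit descriptions. The probability that $w$ is good for any of them is at most $4(514S^4/q)^S\le2^{-n}$ for large $n$.

Outside this event, every circuit of description length at most $S$ has some $y$ with $\mathscr H_{w(y)}(\kappa_y)<1/S$. Inequality (4) then gives $a\ge(1-2\epsilon)S/4$. ∎
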